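\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\one}{\mathbf 1}
\newcommand{\DD}{\mathcal D}
\newcommand{\VV}{\mathcal V}
\newcommand{\pff}{\par\noindent{\bf Proof}. }
\newcommand{\bbe}{\par\smallskip\hangindent=1pc\noindent}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf GUARANTEED EFFICIENCY OF AFFINELY EQUIVARIANT}
\smallskip
\centerline{\bf LOCATION ESTIMATORS WITH HIGH BREAKDOWN POINT}
\medskip

\begin{quote}
{\it Abstract}. The goal is a robust location functional on $\RR^d$ that
can be estimated, whatever the law, with accuracy comparable to that of
the mean. For each $\alpha<1/2$ and each $d$, an affinely equivariant
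estimator is constructed with breakdown point at least $\alpha$ and with
covariance matrix at most $C(\alpha)$ times that of the sample mean, for
every law with finite second moments and every sample size. The constant
does not depend on $d$. The estimator is asymptotically normal around a
functional defined on a weakly open and dense set of laws, with no
restriction on tails. As $\alpha\uparrow1/2$, the best constant is
asymptotic to $(1-2\alpha)^{-2}$, its value on the line. As
$\alpha\downarrow0$, it exceeds $1$ by an amount between constant multiples
of $\alpha\log(1/\alpha)$ and $\alpha\log^4(1/\alpha)$, so the
one-dimensional value cannot be attained in high dimensions. For
$\alpha<1/(d+1)$, an explicit bound is proved for an average of $t$ maximum
likelihood estimators.
\end{quote}

\section{Introduction}

This paper concerns the price, in variance, of robustness and affine
equivariance when nothing is assumed about the shape of a distribution.
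Without symmetry, different location functionals take different values.
Bickel and Lehmann (1975) proposed choosing among them by two criteria: the
functional should be robust, and its estimator should never be much more
variable than the sample mean. On the line they found that trimmed means
meet both. Trimming a fraction $\alpha$ at each end gives efficiency at
least $(1-2\alpha)^2$ at every law, a bound that goes back to Bickel (1965)
in the symmetric case.

Dudley, Sidenko and Wang (2008), cited below as DSW, took this
nonparametric view to $\RR^d$. They showed that the affinely equivariant
$t$ functionals are defined and smooth on a weakly open and dense set of
laws, so that their estimators are asymptotically normal there. They did
not treat the second criterion, and the example after their Lemma 8
indicates a difficulty: the Hessian that is inverted in the asymptotic
covariance can be arbitrarily close to singular.

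The multivariate efficiency bounds in the literature restrict the law.
Bickel (1964) found that robust estimators applied coordinatewise can be
arbitrarily inefficient even at normal laws. Hallin and Paindaveine (2002)
extended the bound of Hodges and Lehmann (1956) to elliptical laws, and Deb,
Bhattacharya and Sen (2021) also treated laws with independent components.
Lopuha\"a (1992) combined high breakdown point with high efficiency at a
model. Lugosi and Mendelson (2021) and, under affine equivariance, Chen and
Cherapanamjeri (2023) bound the distance from a robust estimator to the
mean, which is a different question. For $d\ge2$ I know of no published
affinely equivariant estimator with both a positive breakdown point and a
positive lower bound on efficiency over all laws.

The main result, Theorem \ref{main}, gives such estimators for every
breakdown point below $1/2$. Its bounds hold in each direction and for each
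sample size, and do not depend on the dimension. Near breakdown point $1/2$
they agree to first order with the best possible bound on the line. For
small breakdown points, high dimension necessarily costs a logarithmic
factor. The power of the logarithm is shown to lie between $1$ and $4$, but
is not determined.

Sections \ref{ranks} to \ref{est} contain the construction. Observations
are ranked by outlyingness, but on so coarse a scale that the ranking does
not depend on which reasonable affine coordinates are used. The
coarseness is averaged over a sequence of levels that interlaces with the
sequence obtained when one observation is removed. Averaging over
interlacing levels is used by Brown, Hopkins and Smith (2023) to get stable
weights for differential privacy. Here stability is needed at every sample,
and in operator norm.

The construction is an existence proof: the sample size it needs and its
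bound on bias are enormous. Two variants avoid this. Proposition
\ref{moderate} keeps the order $(1-2\alpha)^2$ with a moderate bias bound
and sample size. Theorem \ref{tmix} applies to an average of $t$ estimators,
for breakdown points below $1/(d+1)$. The upper bounds on efficiency are
proved in Section \ref{upper}.

\section{Definitions and preliminaries}

A {\it law} is a Borel probability measure on $\RR^d$, and
$X_1,X_2,\dots$ are i.i.d.\ with law $P$. Points are in {\it general
position} if no $d+1$ of them lie in a hyperplane. For a sample $x$, let
$x^{(i)}$ be $x$ with its $i$th point removed, the others keeping their
indices. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$,
$\one$ is a vector of ones, and $A\preceq B$ means that $B-A$ is nonnegative
definite.

\medskip\noindent{\bf Definitions}.
A {\it location estimator} $T$ is a sequence of symmetric Borel functions
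$T_n:(\RR^d)^n\to\RR^d$ commuting with all nonsingular affine maps. It is
{\it $\alpha$-resistant} if, for all large $n$ and each sample $x$ in
general position, $T_n$ is bounded on the set of samples that differ from
$x$ in at most $\alpha n$ points. Thus its replacement breakdown point
[Donoho and Huber (1983)] exceeds $\alpha$. The {\it guaranteed efficiency}
$\eff(T)$ is the largest $e\ge0$ such that
$$
e\Var_P(u'T_n)\ \le\ \Var_P(u'X_1)/n
$$
for all $n$, all $u\in\RR^d$, and all $P$ with finite second moments. Let
$e_d(\alpha)$ be the supremum of $\eff(T)$ over $\alpha$-resistant location
estimators on $\RR^d$, and let $e_\infty(\alpha):=\inf_de_d(\alpha)$.
\medskip

If $P$ is symmetric around a point, then so is the law of $T_n$, and the
comparison is one of mean squared errors.

\begin{thm}\label{main}
Let $0<\alpha<1/2$ and $\Lambda:=\log(1/\alpha)$.

\noindent(a) For every $d$, $e_d(\alpha)\le(1-2\alpha)^2$, with equality for
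$d=1$.

\noindent(b) With $s_\alpha^2:=2\alpha-\alpha^2-\alpha^2(1+\Lambda)^2$,
\begin{equation}\label{explicit}
e_\infty(\alpha)\ \ge\
\left(\frac{1-\alpha-\alpha\Lambda}
{\sqrt{1-\alpha}+s_\alpha/(1-2\alpha)}\right)^2\ >\ 0 .
\end{equation}
Moreover $e_\infty(\alpha)/(1-2\alpha)^2\to1$ as $\alpha\uparrow1/2$.

\noindent(c) For an absolute constant $C$,
$$
1-C\alpha\Lambda^4\ \le\ e_\infty(\alpha)\ \le\ (1-\alpha\Lambda/2)^2 .
$$

\noindent(d) The lower bounds in (b) and (c) hold even if $T$ is required
to have the following property. There is an affinely equivariant
functional $\mu$ such that $\sqrt n(T_n-\mu(P))$ is asymptotically normal
with mean $0$ for every $P$ with finite second moments, and for every $P$ in
a weakly open set containing all laws with densities.
\end{thm}

For $\alpha=0.01$, $0.1$ and $0.25$, the bound (\ref{explicit}) exceeds
$0.70$, $0.26$ and $0.078$, while $(1-2\alpha)^2$ is $0.96$, $0.64$ and
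$0.25$.

Variances will be bounded by the Efron--Stein inequality, e.g.\ Boucheron,
Lugosi and Massart (2013, Theorem 3.1). If $t$ and $t_1,\dots,t_n$ are square
integrable functions of $X_1,\dots,X_n$, and $t_i$ does not depend on $X_i$,
then
\begin{equation}\label{ES}
\Var t\ \le\ \sum_{i=1}^nE(t-t_i)^2 .
\end{equation}

\section{Rank weights on ordered partitions}\label{ranks}

Fix numbers $0=J_0\le J_1\le\dots\le J_N\le1$, and let
$$
z:=\frac1N\sum_{r=1}^NJ_r,\qquad
s^2:=\frac1N\sum_{r=1}^N(J_r-z)^2,\qquad
c_r:=rJ_r-(r-1)J_{r-1}.
$$
Let $\Pi$ be an ordered partition of a set of at most $N$ indices. Its
blocks occupy consecutive intervals of ranks, starting from rank $1$. For a
sequence $y=(y_r)$, let $y[\Pi]_j$ be the average of $y_r$ over the ranks
occupied by the block containing $j$. Let $\Pi^{(i)}$ be $\Pi$ with $i$
removed, and set $J[\Pi^{(i)}]_i:=0$.

The first lemma bounds the effect of removing an index.

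\begin{lem}\label{schur}
Let $\Pi$ be a random ordered partition of $\{1,\dots,N\}$ and
$K_{ij}:=E(J[\Pi]_j-J[\Pi^{(i)}]_j)$. Then for $f\in\RR^N$,
$$
|Kf|^2\ \le\ J_N\sum_jE(c[\Pi]_j)f_j^2 .
$$
\end{lem}

\pff
First let $\Pi$ be a fixed linear order, with indices named by their ranks.
Then $K_{ii}=J_i$, $K_{ij}=J_j-J_{j-1}$ for $j>i$, and $K_{ij}=0$ for $j<i$.
The entries are nonnegative, each row has sum $J_N$, and column $j$ has sum
$c_j$.

In general, put each block in uniformly random order. Removing $i$ leaves
each block in uniformly random order. So $K$ is an average of matrices of
the first kind, with row sums $J_N$ and column sums $E(c[\Pi]_j)$. By the
Cauchy inequality $(Kf)_i^2\le J_N\sum_jK_{ij}f_j^2$. Now sum over $i$.
\qed\medskip

The next lemma bounds the effect of changing the partition. Its second
part concerns the following weights. For an integer $1\le a\le N/3$ let
$\Lambda_N:=\log(N/a)>1$ and
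\begin{equation}\label{logweights}
\epsilon_r:=\begin{cases}1,&r\le a,\\ a/(r\Lambda_N),&r>a,\end{cases}
\qquad m_r:=\frac1r\sum_{k=1}^r\epsilon_k,\qquad J_r:=1-m_r .
\end{equation}
Then $J_a=0$, $c_r=1-\epsilon_r$, $m_r$ is nonincreasing, and $rm_r$ is
nondecreasing and at most $2a$. Hence
\begin{equation}\label{Mbound}
M:=\sum_{r=1}^Nm_r\le3a\Lambda_N,\qquad
\sum_{r=1}^N\frac1{\max(r,a)}\le2\Lambda_N .
\end{equation}
Let $\beta_j(\Pi):=1/\max(b,a)$, where $b$ is the last rank occupied by the
block of $j$. Since $\epsilon_r$ is nonincreasing,
\begin{equation}\label{slack}
c[\Pi]_j\ \le\ 1-a\beta_j(\Pi)/\Lambda_N .
\end{equation}

\begin{lem}\label{switch}
Let $\Pi_0,\dots,\Pi_k$ be ordered partitions of a set of at most $N$
indices. Suppose that $\Pi_0$ has one block, and that $\Pi_l$ is obtained by
replacing each block of $\Pi_{l-1}$ by an ordered partition of that block.
Let $\Delta_l:=J[\Pi_l]-J[\Pi_{l-1}]$. Then for every vector $f$:

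\noindent(a) $\sum_{l=1}^k|\Delta_l'f|\le\sqrt N\,s|f|$.

\noindent(b) If $J$ is given by (\ref{logweights}), $\tau$ is a random
element of $\{0,\dots,k\}$, and $F_l:=\Pr(\tau\ge l)$, then
$$
\Big(\sum_{l=1}^k\sqrt{F_l}\,|\Delta_l'f|\Big)^2
\ \le\ 72a^2\Lambda_N^3\sum_jE\beta_j(\Pi_\tau)f_j^2 .
$$
\end{lem}

\pff
(a): Take a linear order refining $\Pi_k$, in which $j$ has rank $r(j)$.
Then $J[\Pi_l]$ is the orthogonal projection of $(J_{r(j)})_j$ onto the
vectors constant on the blocks of $\Pi_l$. So the $\Delta_l$ are orthogonal,
and $|\sum_l\pm\Delta_l|^2\le Ns^2$ for every choice of signs.

(b): Let $A(p,b)$ be the average of $m_r$ over $p<r\le b$. Then
$\max(b,a)A(p,b)$ is nonincreasing in $p$. It is also nondecreasing in $b$.
Indeed, it is constant for $b\le a$. For $b>\max(a,p+1)$ the inequality
$bA(p,b)\ge(b-1)A(p,b-1)$ is equivalent to $bm_b\ge pA(p,b-1)$, which holds
because $pm_r\le rm_r\le bm_b$ for $p<r<b$. In particular
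$\max(b,a)A(p,b)\le M$.

Fix $j$, and write $A_l:=m[\Pi_l]_j$, $\beta_{(l)}:=\beta_j(\Pi_l)$ and
$\beta_{(-1)}:=0$. The rank intervals of the blocks containing $j$ decrease
with $l$. So $\beta_{(l)}$ is nondecreasing, while $A_l/\beta_{(l)}$ is
nonincreasing and at most $M$. It follows that
$$
A_0\le M\beta_{(0)},\qquad
(A_l-A_{l-1})_+\le M(\beta_{(l)}-\beta_{(l-1)}).
$$
Summation by parts gives $\sum_{l\ge1}\sqrt{F_l}(A_l-A_{l-1})\ge-A_0$. Using
$|y|=2y_+-y$ and then the Cauchy inequality,
$$
\sum_{l\ge1}\sqrt{F_l}\,|A_l-A_{l-1}|
\le2M\sum_{l\ge0}\sqrt{F_l}\,(\beta_{(l)}-\beta_{(l-1)})
\le2M\big(\beta_j(\Pi_k)\,E\beta_j(\Pi_\tau)\big)^{1/2}.
$$
Multiply by $|f_j|$, sum over $j$, and apply the Cauchy inequality again.
By (\ref{Mbound}), $4M^2\sum_j\beta_j(\Pi_k)\le72a^2\Lambda_N^3$.
\qed

\section{Affinely invariant weights}\label{weights}

Let $a\ge1$ be an integer with $J_a=0$, let
$q_0:=\lceil(N+d+1)/2\rceil$, and suppose that $L:=N-a-q_0\ge1$. In this
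section $y$ denotes a sample of size $N$ or $N-1$. Its subsets are
identified with sets of indices.

For a set $S$ of $d+1$ points in general position and $w\in\RR^d$, let
$\|w\|_S\ge1$ be the sum of the absolute values of the barycentric
coordinates of $w$ relative to $S$. For a subset $C$ of $y$ with at least
$d+1$ points, in general position, let
$$
\lambda(C):=1+\max\{\log\|y_j\|_S:\ j\in C,\ S\subset C,\ |S|=d+1\}.
$$
If $C$ is not in general position, let $\lambda(C):=\infty$. For
$\lambda(C)<\infty$ and $S,S'\subset C$ we have
$\|w\|_{S'}\le\|w\|_S\max_{j\in S}\|y_j\|_{S'}$. Two sets $C,C'$ of at least
$q_0$ points have $d+1$ points in common. If both are in general position,
passing through those points gives
\begin{equation}\label{frames}
\big|\log\|w\|_S-\log\|w\|_{S'}\big|\le\lambda(C)+\lambda(C'),
\qquad S\subset C,\ S'\subset C'.
\end{equation}

Let $\lambda_q(y):=\min\{\lambda(C):|C|=q\}$. Since $\lambda(C)$ increases
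with $C$, this is nondecreasing in $q$. For a sample $x$ of size $N$,
\begin{equation}\label{interlace}
\lambda_{q-1}(x^{(i)})\le\lambda_q(x)\le\lambda_q(x^{(i)}).
\end{equation}
The {\it height} $g_j(y)$ is the maximum of $\log\|y_j\|_S$ over all $S$
included in some set $C$ that attains $\lambda_{q_0}(y)$. If
$\lambda_{q_0}(y)=\infty$, all heights are $0$. By (\ref{frames}), whenever
$|C|\ge q_0$, $\lambda(C)<\infty$ and $S\subset C$,
\begin{equation}\label{height}
\big|g_j(y)-\log\|y_j\|_S\big|\le2\lambda(C).
\end{equation}
For $0<t\le\infty$, let $\Pi(y,t)$ be the ordered partition obtained by
listing the indices by decreasing height and cutting wherever two
consecutive heights differ by more than $t$.

Let $\sigma=1$ or $2$. Take independent auxiliary variables $q,\zeta,\xi$,
where
$$
G(q_0+h):=\Pr(q\le q_0+h)=(h/L)^\sigma,\qquad h=0,\dots,L,
$$
$q$ is integer valued, $\zeta$ is uniform on $\{0,1\}$, and $\xi$ is uniform
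on $\{8\cdot4^l:0\le l<N^6\}$. Averaging over them, define
$$
v(x):=E\,J[\Pi(x,\xi\lambda_q(x))],\qquad
v^-(y):=E\,J[\Pi(y,\xi\lambda_{q-\zeta}(y))]
$$
for samples $x$ of size $N$ and $y$ of size $N-1$. These weights are Borel
functions with values in $[0,1]$. They are affinely invariant and are
permuted along with the points. Let
$$
K(x)_{ij}:=v_j(x)-v_j^-(x^{(i)}),\qquad\text{where } v_i^-(x^{(i)}):=0 .
$$
Clearly $\sum_jv_j(x)=zN$ and $K(x)\one=J_N\one$.

\begin{prop}\label{kernel}
Let $x$ be any sample of size $N$.

\noindent(a) If a subset $C$ of at least $N-a$ points is in general
position, then $v_j(x)=0$ whenever $|x_j|>\rho(C)$, where $\rho(C)<\infty$ is
a Borel function of the points of $C$ alone.

\noindent(b) If $\sigma=1$, then
$\|K(x)\|\le(J_N\max_rc_r)^{1/2}+Ns/(2L)+1/N$.

\noindent(c) If $\sigma=2$ and $J$ is given by (\ref{logweights}), then
$$
\|K(x)\|\le(1+144Na\Lambda_N^4/L^2)^{1/2}+N/L^2+1/N .
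$$
\end{prop}

\pff
(a): Let $\bar\xi$ be the largest value of $\xi$. Since $q\le N-a$, every
threshold used in $v(x)$ is at most $\bar\xi\lambda(C)$. By (\ref{height}),
the points of $C$ have heights at most $3\lambda(C)$. Set
$$
\rho(C):=\exp\big((5+N\bar\xi)\lambda(C)\big)\max_{k\in C}|x_k| .
$$
If $|x_j|>\rho(C)$, then $\log\|x_j\|_S>(5+N\bar\xi)\lambda(C)$ for
$S\subset C$, so $g_j(x)>(3+N\bar\xi)\lambda(C)$. There is then a cut between
$j$ and all of $C$. The block of $j$ occupies only ranks $r\le a$, where
$J_r=0$.

(b) and (c): Call a value of $\xi$ {\it bad} if one of the ratios
$$
|g_j(x)-g_k(x)|/\lambda_p(x^{(i)}),\qquad i,j,k\le N,\quad q_0\le p\le N-a,
$$
lies in $(\xi/2,2\xi]$. These intervals are disjoint and there are at most
$N^4$ ratios, so $\xi$ is bad with probability at most $N^{-2}$. An
$N\times N$ matrix with entries in $[-1,1]$ has norm at most $N$. Thus bad
values contribute at most $1/N$ to $\|K(x)\|$. From now on fix a value of
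$\xi$ that is not bad, and let $K$ be the matrix given that value.

{\it Claim}: if $t=\xi\lambda_p(x^{(i)})$, then
$\Pi(x^{(i)},t)=\Pi(x,t)^{(i)}$.

This is trivial if $t=\infty$. Otherwise each difference of heights in $x$
is, in absolute value, either at most $t/2$ or more than $2t$. So differing
by at most $t/2$ is an equivalence relation, whose classes are the blocks of
$\Pi(x,t)$. Apply (\ref{height}) to $x$, with $C$ and $S$ attaining
$g_j(x^{(i)})$. This gives
$$
|g_j(x)-g_j(x^{(i)})|\le2\lambda_{q_0}(x^{(i)})\le t/4 .
$$
So in $x^{(i)}$, heights within a class differ by at most $t$, while
different classes keep their order and remain more than $t$ apart. The
Claim follows.

Let $\gamma_1>\dots>\gamma_k>0$ be the distinct positive gaps between
consecutive heights in $x$. Let $\Pi_l$ be cut at the gaps of length at
least $\gamma_l$, and let $\Pi_0$ be uncut. Then
$\Pi(x,\xi\lambda_q(x))=\Pi_\tau$ for a random $\tau$. Let
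$$
F_l:=\Pr(\tau\ge l)=\Pr(\xi\lambda_q(x)<\gamma_l),\qquad
F_l^{(i)}:=\Pr(\xi\lambda_{q-\zeta}(x^{(i)})<\gamma_l).
$$
By the Claim and summation by parts, $K=K_1+K_2$. Here $K_1$ is the matrix
of Lemma \ref{schur} for $\Pi_\tau$, and row $i$ of $K_2$ is
\begin{equation}\label{K2}
\sum_{l=1}^k(F_l-F_l^{(i)})\big(J[\Pi_l^{(i)}]-J[\Pi_{l-1}^{(i)}]\big).
\end{equation}

Given $i$ and $l$, let $p$ be the largest integer in $[q_0,N-a]$ with
$\xi\lambda_p(x^{(i)})<\gamma_l$, or $q_0-1$ if there is none. Then
$F_l^{(i)}=(G(p)+G(p+1))/2$, while $G(p)\le F_l\le G(p+1)$ by
(\ref{interlace}). Therefore
\begin{equation}\label{Fdiff}
|F_l-F_l^{(i)}|\le
\begin{cases}1/(2L),&\sigma=1,\\ \sqrt{F_l}/L+1/(2L^2),&\sigma=2.\end{cases}
\end{equation}

Let $|f|=1$. For $\sigma=1$, (\ref{K2}), (\ref{Fdiff}) and Lemma
\ref{switch}(a) bound each coordinate of $K_2f$ by $\sqrt Ns/(2L)$. With
Lemma \ref{schur} this proves (b).

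For (c), let
$\theta:=(a/\Lambda_N)\sum_jE\beta_j(\Pi_\tau)f_j^2\in[0,1]$. By Lemma
\ref{schur} and (\ref{slack}), $|K_1f|\le\sqrt{1-\theta}$. Removing an index
lowers the last rank of a block by at most one, so
$\beta_j(\Pi_l^{(i)})\le2\beta_j(\Pi_l)$. Both parts of Lemma \ref{switch},
applied to the partitions $\Pi_l^{(i)}$, now give
$$
|K_2f|\le12\sqrt{Na}\,\Lambda_N^2\sqrt\theta/L+N/L^2 .
$$
Since $\sqrt{1-\theta}+b\sqrt\theta\le\sqrt{1+b^2}$, (c) follows.
\qed

\section{Estimators and asymptotic normality}\label{est}

Fix a $C^2$ function $\chi_0$ on $[0,\infty)$ with $0\le\chi_0(t)\le t$,
$\chi_0(t)=t$ for $t\le1$, and $\chi_0(t)=0$ for $t\ge2$. Let $\eta:=N^{-3}$,
$\chi(t):=\eta\chi_0(t/\eta)$ and $\psi(t):=t-\chi(t)$. Thus $\psi$ vanishes
on $[0,\eta]$.

For $n\ge N^4$, let $U_j$ be the average of $v_j(X_I)$ over the sets
$I\subset\{1,\dots,n\}$ of size $N$ that contain $j$, where
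$X_I:=(X_i)_{i\in I}$. Then $\sum_jU_j=zn$. If $z>2\eta$, define
\begin{equation}\label{Tn}
T_n:=\sum_{j=1}^n\psi(U_j)X_j\Big/\sum_{j=1}^n\psi(U_j).
\end{equation}
For $n<N^4$, let $T_n$ be the sample mean. The corresponding functional is a
depth-weighted mean,
$$
\mu(P):=\frac{\int x\,\psi(D(x))\,dP(x)}{\int\psi(D(x))\,dP(x)},\qquad
D(x):=E_P\,v_1(x,X_2,\dots,X_N).
$$
Its denominator is at least $z-2\eta$, and it is affinely equivariant. Let
$\DD$ be the set of laws under which $X_2,\dots,X_N$ are in general position
with probability greater than $1-\eta$. General position is an open
condition, so $\DD$ is weakly open. It contains all laws with densities,
and so is weakly dense.

\begin{thm}\label{lift}
Fix $d$ and $0<\alpha'<\alpha<1/2$. For each large $N$ let
$a:=\lfloor\alpha N\rfloor$, and choose $J$ and $\sigma$ as in Section
\ref{weights}. Suppose that as $N\to\infty$, $\liminf z\ge z_0>0$ and
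$\limsup\sup_x\|K(x)\|\le\kappa<\infty$. Let
$0<e<\min(1,z_0^2/\kappa^2)$. Then for $N$ large enough:

\noindent(a) $T$ is $\alpha'$-resistant.

\noindent(b) $\eff(T)\ge e$.

\noindent(c) If $P\in\DD$ or $P$ has finite second moments, then $\mu(P)$
is defined and $\sqrt n(T_n-\mu(P))$ is asymptotically normal with mean $0$.
\end{thm}

\pff
(a): Replace at most $\alpha'n$ points of a sample in general position,
where $n\ge N^4$. Let $R$ be the maximum of $\rho(C)$ over subsets of $N-a$
points of the original sample. Given $j$, the number of replaced points
among the other $N-1$ members of a random $I\ni j$ is hypergeometric, with
mean at most $\alpha'N$. By Hoeffding (1963), it is at least $a$ with
probability at most $\exp(-2(a-\alpha'N)^2/N)$. This is less than $\eta$ for
large $N$. By Proposition \ref{kernel}(a), $|X_j|>R$ then implies
$U_j\le\eta$ and $\psi(U_j)=0$. So $|T_n|\le R$.

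(b): Let $n\ge N^4$. In this part, $o(1)$ refers to $N\to\infty$ and is
uniform in $n$ and the data. In the average defining $U_j$, replace each term
having $i\in I$ by $v_j^-(X_{I\setminus\{i\}})$, and call the result
$U_{ij}$. Replacing the same terms by $0$ gives a number $V_{ij}$. Neither
depends on $X_i$, and $U_{ii}=V_{ii}=0$. Define $n\times n$ matrices by
$$
A_{ij}:=U_j-U_{ij},\qquad B_{ij}:=\chi(U_j)-\chi(V_{ij}).
$$

For $f,g\in\RR^n$, $g'Af$ is $n/N$ times the average of $g_I'K(X_I)f_I$
over all $I$. The average of $|f_I|^2$ is $N|f|^2/n$. So
$\|A\|\le\kappa+o(1)$ by the Cauchy inequality.

The diagonal entries of $B$ lie in $[0,2\eta]$. For $i\ne j$ we have
$0\le U_j-V_{ij}\le N/n\le\eta$, so $B_{ij}=0$ unless $U_j\le3\eta$. Also
$\sum_{i\ne j}(U_j-V_{ij})=(N-1)U_j$ for each $j$. The squares of the
off-diagonal entries of $B$ therefore have sum at most
$3N^2\eta\sup|\chi_0'|^2$. Thus $\|B\|=o(1)$.

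Let $f_j:=u'(X_j-EX_1)$, $t:=u'(T_n-EX_1)$, and
$$
Z_i:=zn-\sum_j\chi(V_{ij}),\qquad
t_i:=Z_i^{-1}\sum_j\big(U_{ij}-\chi(V_{ij})\big)f_j .
$$
The denominator in (\ref{Tn}) equals $Z_i-(B\one)_i$, so
$$
Z_i(t-t_i)=((A-B)f)_i+t\,(B\one)_i .
$$
That denominator and each $Z_i$ are at least $(z-2\eta)n$. By Jensen's
inequality $nt^2\le|f|^2/(z-2\eta)$. Hence
$$
\sum_i(t-t_i)^2\le(\kappa/z_0+o(1))^2|f|^2/n^2 .
$$
Since $E|f|^2=n\Var(u'X_1)$, (\ref{ES}) gives (b).

(c): Now $N$ is fixed and $n\to\infty$. Let $g\in L^2(P)$. Given $X_j$, the
variable $U_j$ is a U-statistic with mean $D(X_j)$ and variance at most
$N/n$. Since $\psi''$ is bounded, Taylor's formula shows that
$n^{-1}\sum_jg(X_j)\psi(U_j)$ differs by $O(1/n)$ in $L^1$ from the
U-statistic with kernel
$$
\frac1N\sum_{j=1}^Ng(x_j)
\Big[\psi(D(x_j))+\psi'(D(x_j))\big(v_j(x)-D(x_j)\big)\Big].
$$
This kernel is square integrable, with mean $\int g\,\psi(D)\,dP$. Finitely
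many such U-statistics are jointly asymptotically normal [Hoeffding (1948)].
If $P$ has finite second moments, take for $g$ the constant $1$ and the
coordinates, and apply the delta-method.

If $P\in\DD$, set $\rho:=\infty$ on sets not in general position, and choose
$R$ with $\Pr(\rho(\{X_2,\dots,X_N\})>R)<\eta$. By Proposition
\ref{kernel}(a), $\psi(D(x))=0$ for $|x|>R$, so $\mu(P)$ is defined. If
$|X_j|>R$, then $U_j$ is at most $n/(n-N+1)$ times the proportion of
subsamples of size $N-1$ having $\rho>R$. By the law of large numbers for
U-statistics, this bound is below $\eta$ with probability tending to $1$. So
$X_j$ can be replaced by $X_j1\{|X_j|\le R\}$ in the numerator of
(\ref{Tn}), and the previous argument applies.
\qed\medskip

\noindent{\bf Proof of the lower bounds in Theorem \ref{main}(b), (c), and of
(d)}. For fixed $d$, $N/(2L)\to1/(1-2\alpha)$ as $N\to\infty$. We apply
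Proposition \ref{kernel} and Theorem \ref{lift} to three choices of weights.
Each resulting bound is continuous in $\alpha$, so we can let $\alpha$
decrease to $\alpha'$.

First take $\sigma=1$ and $J_r=(1-\alpha N/r)_+$. Then $c_r\le1$,
$J_N=1-\alpha$, $z\to1-\alpha-\alpha\Lambda$ and $s\to s_\alpha$. This gives
(\ref{explicit}).

Next take $\sigma=1$, $\delta:=1-2\alpha$ and
$J_r=\min(1,(r/N-\alpha)_+/\delta)$. Then $c_r\le1+1/\delta$, $z\to1/2$ and
$s\le1/2$. So
$$
e_\infty(\alpha)\ \ge\ \delta^2\big(1+2\sqrt{\delta+\delta^2}\,\big)^{-2}.
$$
With part (a), proved in Section \ref{upper}, this gives the limit as
$\alpha\uparrow1/2$.

Finally, for $\alpha\le1/10$ take $\sigma=2$ and the weights
(\ref{logweights}). Since $z=1-M/N$, (\ref{Mbound}) gives
$$
e_\infty(\alpha)\ \ge\
\frac{(1-3\alpha\Lambda)^2}{1+576\,\alpha\Lambda^4/(1-2\alpha)^2}
\ \ge\ 1-C\alpha\Lambda^4 .
$$
For $\alpha>1/10$ the last expression is negative if $C$ is large enough.
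Part (d) is Theorem \ref{lift}(c).
\qed\medskip

If only the order $(1-2\alpha)^2$ is wanted, a much smaller bound on the
bias is possible. The next fact applies the Lipschitz envelope of McShane
(1934) to ranks based on a form of the outlyingness of Stahel (1981) and
Donoho (1982).

\begin{prop}\label{moderate}
Let $a$ and $h$ be positive integers with $a+h+d\le n/2$. There is a
symmetric, affinely equivariant $T_n$ such that:

\noindent(a) $\Cov_P(T_n)\preceq24(1+n/h)^2\Cov(P)/n$ for all $P$ with finite
second moments.

\noindent(b) Suppose that a sample lies in $\{|w|\le R\}$, and that every
slab containing more than $n/2-a-h$ of its points has width at least
$\delta>0$. Then after any $a$ points are replaced,
$|T_n|\le R(1+4R/\delta)$.
\end{prop}

\pff
For a sample $y$ of size $n$, let $O(w,y)$ be the supremum of $|\ell(w)|$
over affine functions $\ell$ with $|\ell(y_k)|\le1$ for at least $n/2$
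indices $k$. Let $r_j(x,y)$ be the number of $k$ with
$O(x_k,y)\ge O(x_j,y)$, and $H(x,y)$ the number of $k$ with $x_k\ne y_k$. Let
$T_n$ be the mean of the $x_j$ with weights
$$
w_j:=\max_y\big[\min\{1,(r_j(x,y)-a)_+/h\}-H(x,y)/h\big]\in[0,1].
$$
The weights are semialgebraic, hence Borel.

(a): For $j\ne i$ define $w_{ij}$ in the same way, omitting $k=i$ from both
counts $r_j$ and $H$. Let $w_{ii}:=0$. Then $w_{ij}$ does not depend on
$x_i$, and $|w_j-w_{ij}|\le1/h$ for $j\ne i$. So $K:=(w_j-w_{ij})$ has norm
at most $1+n/h$. Taking $y=x$ shows that $\sum_jw_j$ and
$Z_i:=\sum_jw_{ij}$ are at least $n-a-h\ge n/2$. With $f$ and $t$ as in the
proof of Theorem \ref{lift}(b), and $t_i:=\sum_jw_{ij}f_j/Z_i$, we have
$$
Z_i(t-t_i)=(K(f-t\one))_i,\qquad |f-t\one|\le(1+\sqrt2)|f| .
$$
Now apply (\ref{ES}).

(b): Let $x$ be the altered sample. Only $y$ with $H(x,y)<h$ can give a
positive weight. For such $y$, any slab $\{|\ell|\le1\}$ in the definition of
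$O$ contains more than $n/2-a-h$ original points. So
$O(\cdot,y)\le1+4R/\delta$ at all original points. Also
$O(w,y)\ge|w|/R$ for all $w$. If $|x_j|>R(1+4R/\delta)$, it follows that
$r_j(x,y)\le a$, and so $w_j=0$.
\qed

\section{Estimators based on $t$ likelihoods}\label{tsec}

In this section $x\in\RR^d$ is identified with $z:=(x',1)'\in\RR^{d+1}$. The
following facts are in DSW (Proposition 1, Theorem 6 and Lemma 8), after
rescaling the matrix. They extend results of Kent and Tyler (1991) and Kent,
Tyler and Vardi (1994). Let $Q$ be a law on $\RR^k$ and $m>k$. Suppose that
$Q(H^c)>(k-\dim H)/m$ for every proper linear subspace $H$. Then
\begin{equation}\label{teq}
A=m\int\frac{zz'}{1+z'A^{-1}z}\,dQ(z)
\end{equation}
has a unique positive definite solution. For $k=d+1$ and a law $Q$ on
$\RR^d$, the hypothesis is written $Q\in\VV_{d,m}$. In that case the last
column of $A$ is a multiple of $(\mu_\nu(Q)',1)'$, where $\mu_\nu$ is the $t$
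location functional with $\nu=m-d$ degrees of freedom. Moreover the
difference of the two sides of (\ref{teq}) then has a nonsingular derivative
with respect to $A$ at the solution.

The next lemma interprets $\mu_\nu$ as a trimmed mean in which adding
observations never lowers a weight. Cohen and Peng (2015) use a similar
monotonicity for Lewis weights. Let $|M|$ be the total mass of a measure
$M$.

\begin{lem}\label{trim}
Let $b>0$ and $a_0:=b/(d+1)$. To each finitely supported measure $M\ge0$ on
$\RR^d$ one can assign, affinely equivariantly, a measure $W(M)$ with
$0\le W(M)\le M$ and $|W(M)|=(|M|-b)_+$, such that:

\noindent(a) If $M\le M'$, then $W(M)\le W(M')$.

\noindent(b) If $\ell$ is affine and $M(|\ell|>1)\le\theta a_0$ with
$\theta<1$, then $\int\ell^2dW(M)\le|W(M)|/(1-\theta)$.

\noindent(c) If $m:=|M|/a_0>d+1$ and $M/|M|\in\VV_{d,m}$, then $W(M)$,
normalized, has mean $\mu_{m-d}(M/|M|)$.
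\end{lem}

\pff
For $B\succeq0$ let $w_B(z):=1/(1+\inf\{c:zz'\preceq cB\})$. This equals
$1/(1+z'B^{-1}z)$ on the range of $B$, with the inverse taken there, and $0$
elsewhere. It increases with $B$, and $w_B(z)zz'\preceq B$.

Given $a>0$, let $g(V):=M(V)-a\dim V$ for linear subspaces $V$ of
$\RR^{d+1}$. Then
\begin{equation}\label{supermod}
g(U+V)+g(U\cap V)\ge g(U)+g(V).
\end{equation}
So $g$ has a smallest maximizer $V$. If $V=\{0\}$, let $A:=0$. Otherwise
$g(V)>g(H)$ for every proper subspace $H$ of $V$. This is the hypothesis of
(\ref{teq}) for $M$ restricted to $V$ and normalized, with $m=M(V)/a$. In
either case there is a unique $A=A(M,a)\succeq0$ with range $V$ and
$aA=\int w_Azz'dM$. Taking the trace against $A^{-1}$ gives
$a\dim V=M(V)-\int w_AdM$. Hence
\begin{equation}\label{mass}
|M|-\int w_AdM=\min_U\,[M(U^c)+a\dim U].
\end{equation}

{\it Claim}: if $B\succeq0$ and $aB\preceq\int w_Bzz'dM$, then
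$B\preceq A$.

Let $U$ be the range of $B$, with coordinates in which $B$ is the identity.
If $H$ is a proper subspace of $U$, and $\pi$ projects $U$ onto the
orthogonal complement of $H$, then
$$
a(\dim U-\dim H)\le\int_U\frac{|\pi z|^2}{1+|z|^2}\,dM<M(U\setminus H).
$$
So $g(U)>g(H)$. If $U\not\subset V$, then (\ref{supermod}) gives
$g(U+V)>g(V)$, which is impossible. Thus there is a least $c\ge0$ with
$B\preceq cA$. Suppose that $c>1$. Then $w_B\le w_{cA}<cw_A$ on
$V\setminus\{0\}$. For $u$ with $u'Bu=c\,u'Au>0$ we get
$$
a\,u'Bu\le\int w_B(u'z)^2dM<c\int w_A(u'z)^2dM=ac\,u'Au,
$$
a contradiction. The Claim is proved. It implies that $A(M,a)$ is
nondecreasing in $M$ and nonincreasing in $a$.

The right side of (\ref{mass}) is nondecreasing in $M$ and at most $a(d+1)$.
It is continuous in $a$, and increases strictly until it reaches $|M|$. So
for $|M|>b$ it equals $b$ at a unique $a(M)\ge a_0$, and $a(M)$ is
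nonincreasing in $M$. Set $dW(M):=w_AdM$ with $A=A(M,a(M))$. For $|M|\le b$
set $W(M):=0$. Then (a) holds.

For (b), write $\ell(x)=u'z$ and $W=W(M)$. Since $w_A\ell^2\le u'Au$ and
$a(M)u'Au=\int\ell^2dW$,
$$
\int\ell^2dW\le|W|+\theta a_0u'Au\le|W|+\theta\int\ell^2dW .
$$
In (c), the hypothesis gives $V=\RR^{d+1}$ for $a=a_0$. So $a(M)=a_0$, and
$\int zz'dW$ is a multiple of the solution of (\ref{teq}).
\qed\medskip

Let $0<\alpha<1/(d+1)$, $\beta:=(d+1)\alpha$ and $\beta<\gamma<1$. Apply the
lemma with $b=\beta n$, so that $a_0=\alpha n$. Let $W_k$ be the average of
$W(\sum_{i\in I}\delta_{X_i})$ over the subsets $I\subset\{1,\dots,n\}$ of
size $k$. With $k(s):=\lceil sn\rceil$, define
$$
\widehat W:=\int_\gamma^1\frac{W_{k(s)}}{k(s)}\,ds,\qquad
\widehat T_n:=\frac1{|\widehat W|}\int x\,d\widehat W(x).
$$
The mass $|\widehat W|$ is nonrandom and at least
$Z:=1-\gamma-\beta\log(1/\gamma)>0$.

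\begin{thm}\label{tmix}
(a) For every $d$, $\eff(\widehat T)\ge Z^2/(1-\gamma)$.

\noindent(b) For any sample, if $\ell$ is affine and $|\ell(X_i)|>1$ for at
most $\epsilon n$ indices, where $\epsilon<\alpha$, then
$|\ell(\widehat T_n)|\le(1-\epsilon/\alpha)^{-1/2}$.

\noindent(c) For $P\in\VV_{d,\gamma/\alpha}$,
$\sqrt n(\widehat T_n-\bar\mu(P))$ is asymptotically normal with mean $0$,
where
$$
\bar\mu(P):=\frac1Z\int_\gamma^1(1-\beta/s)\,\mu_{s/\alpha-d}(P)\,ds .
$$
\end{thm}

With $\gamma=2\beta$, the bound in (a) exceeds $0.90$, $0.68$ and $0.51$ for
$\beta=0.01$, $0.05$ and $0.1$.

\pff
(a): Define $\widehat W^{(i)}$ by replacing each $I$ by $I\setminus\{i\}$,
and let $K_i:=\widehat W-\widehat W^{(i)}$. By Lemma \ref{trim}, $K_i$ is a
nonnegative measure. Its mass is at most $(1-\gamma)/n$, since a fraction
$k/n$ of the sets of size $k$ contain $i$. Let $f(x):=u'(x-EX_1)$ and
$$
G_k:=E\int f^2\,dW\Big(\sum_{i\le k}\delta_{X_i}\Big).
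$$
Then $G_k$ is nondecreasing in $k$, and $G_n\le n\Var(u'X_1)$. By symmetry,
$$
\sum_iE\int f^2dK_i=\int_\gamma^1(G_{k(s)}-G_{k(s)-1})\,ds\le G_n/n .
$$
By (\ref{ES}) and the Cauchy inequality,
$\Var\int f\,d\widehat W\le(1-\gamma)\Var(u'X_1)/n$. This gives (a).

Part (b) follows from Lemma \ref{trim}(b) and Jensen's inequality.

(c): For a finite signed measure $\phi$, let $\|\phi\|_*$ be the supremum of
$|\phi(p>0)|$ over polynomials $p$ of degree at most $8$. These sets form a
VC class, so empirical measures satisfy $E\|P_k-P\|_*^2=O(1/k)$. Equation
(\ref{teq}) involves $m$ and $Q$ only through $\phi=mQ$, and its right side
is linear in $\phi$. The entries of the integrand and their first three
derivatives with respect to $A$ are rational in $x$ of degree at most $8$.
They are bounded in $x$, locally uniformly in $A$. So the equation is $C^2$
for $\|\cdot\|_*$.

Apply the implicit function theorem along the compact segment of measures
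$mP$, $\gamma/\alpha\le m\le1/\alpha$. It gives a $\delta>0$ such that
\begin{equation}\label{expand}
\mu_{m-d}(Q)=\mu_{m-d}(P)+\int h_m\,d(Q-P)+O(\|Q-P\|_*^2)
\end{equation}
for $\|Q-P\|_*\le\delta$, uniformly in $m$. Such $Q$ belong to $\VV_{d,m}$
because (\ref{teq}) has a solution, by the trace inequality in the proof of
Lemma \ref{trim}. The functions $h_m$ are uniformly bounded. Both
$\mu_{m-d}(P)$ and $h_m$ are Lipschitz in $m$, the latter in the supremum
norm.

Choose a ball with probability greater than $1-\alpha/2$. With probability
tending to $1$, at most $\alpha n/2$ observations are outside it. Then by
Lemma \ref{trim}(b), the means of all the trimmed subsamples have a common
bound. On this event (\ref{expand}) holds for every subsample, with its
trimmed mean on the left and a larger constant in the remainder. The
empirical measures of the subsamples of a given size average to $P_n$. The
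averaged remainder is $O_p(1/n)$. Therefore
$$
\widehat T_n=\bar\mu(P)+\int h\,d(P_n-P)+O_p(1/n),\qquad
h:=\frac1Z\int_\gamma^1(1-\beta/s)h_{s/\alpha}\,ds .
$$
The central limit theorem completes the proof.
\qed

\section{Upper bounds and the one-dimensional case}\label{upper}

The upper bounds come from integrating the Cram\'er--Rao inequality along a
family of laws, a device of Hodges and Lehmann (1951). The laws are
concentrated near the vertices $p_0:=0,p_1,\dots,p_d$ of a simplex, where
$p_1,\dots,p_d$ are the standard basis vectors. Let
$f(x):=x_1+\dots+x_d$.

\begin{lem}\label{labels}
Let $T$ be $\alpha$-resistant, with $e:=\eff(T)>0$. For each large $n$ there
is a function $\bar T$ from $\{0,\dots,d\}^n$ into $\RR^d$ such that:

\noindent(i) For i.i.d.\ labels $A_1,\dots,A_n$ with any distribution and any
$u$, $\Var(u'\bar T)\le\Var(u'p_{A_1})/(en)$.

\noindent(ii) If at most $\alpha n$ labels are in $\{1,\dots,k\}$, then the
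first $k$ coordinates of $\bar T$ are $0$.

\noindent(iii) If at most $\alpha n$ labels differ from $d$, then
$\bar T=p_d$.

\noindent(iv) If no label is $0$, then $f(\bar T)=1$.
\end{lem}

\pff
By equivariance, $T_n(y,\dots,y)=y$. Under the empirical law of a sample
$x=(x_1,\dots,x_n)$, both $x$ and $(x_1,\dots,x_1)$ have probability at least
$n^{-n}$. The variance bound for that law gives
\begin{equation}\label{hull}
|u'(T_n(x)-x_1)|\le n^ne^{-1/2}\max_i|u'(x_i-x_1)| .
\end{equation}

Let $Y_1,\dots,Y_n$ be independent and uniform on the unit cube. Given labels
$A_i$ and numbers $\epsilon_j\in(0,1]$, let
$$
X_i:=p_{A_i}+\operatorname{diag}(\epsilon_1,\dots,\epsilon_d)Y_i .
$$
By (\ref{hull}), $T_n(X)$ is bounded, uniformly in the labels, the $Y_i$ and
the $\epsilon_j$.

Suppose that at most $\alpha n$ labels are in $\{1,\dots,k\}$. Divide
coordinate $j$ by $\epsilon_j$ for each $j\le k$. The points with other labels
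then do not depend on $\epsilon_1,\dots,\epsilon_k$, and almost surely can be
completed to a sample in general position. By resistance and equivariance,
coordinate $j\le k$ of $T_n(X)$ has absolute value at most
$\epsilon_jB(Y,\epsilon_{k+1},\dots,\epsilon_d)$, with $B<\infty$ almost
surely.

Given $r$, choose $\epsilon_d,\epsilon_{d-1},\dots,\epsilon_1\le1/r$ in that
order. By bounded convergence, this can be done so that each such coordinate
has expected absolute value at most $1/r$, for all of the finitely many
choices of $k$ and labels. Let $\bar T$ be a limit of $E_YT_n(X)$ along a
subsequence of $r\to\infty$. Then (ii) holds. Conditional expectation does
not increase variance, which gives (i). Rescaling all coordinates around
$p_d$ gives (iii) in the same way as (ii). Finally, (\ref{hull}) with
$u=\one$ gives (iv).
\qed\medskip

\noindent{\bf Proof of the upper bounds in Theorem \ref{main}}. Let $T$, $e$
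and $\bar T$ be as in the lemma. Fix a probability vector
$(\pi_1,\dots,\pi_d)$. For $0\le t\le1$, give label $0$ probability $1-t$ and
label $j$ probability $t\pi_j$. Let $\varphi(y):=\min(1,y_+)$ and
$M_n(t):=E_t\varphi(f(\bar T))$. For $0<t<1$, $M_n'(t)$ is the covariance of
$\varphi(f(\bar T))$ with the score, which has variance $n/(t(1-t))$. Since
$\varphi$ is a contraction, (i) gives $|M_n'|\le e^{-1/2}$.

Take $\pi_d=1$. By (ii) and (iii), $M_n(t)\to0$ for $t<\alpha$ and
$M_n(t)\to1$ for $t>1-\alpha$. So $\sqrt e\le1-2\alpha$, which is the
inequality in (a).

Now take $\pi_j=1/d$ for all $j$. By (ii) and (iv), $M_n(0)=0$ and $M_n(1)=1$.
Given $0<t<1$, let $k\in\{0,\dots,d\}$ be largest with $s(t):=tk/d<\alpha$,
and write $s=s(t)$. Define
$$
f_t(x):=\frac{t-s}{1-s}\sum_{j\le k}x_j+\sum_{j>k}x_j .
$$
Then $\Var_tf_t(p_{A_1})=(t-s)(1-t)/(1-s)$. By (ii), $f(\bar T)=f_t(\bar T)$
outside an event whose probability is exponentially small in $n$. So
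replacing $f$ by $f_t$ changes the covariance with the score by $o(1)$, and
(i) gives
$$
\limsup_{n\to\infty}M_n'(t)\le e^{-1/2}\sqrt{\frac{t-s}{t(1-s)}} .
$$
The $M_n'$ are uniformly bounded, so Fatou's lemma yields
$$
\sqrt{e_d(\alpha)}\le\int_0^1\sqrt{\frac{t-s(t)}{t(1-s(t))}}\,dt .
$$
As $d\to\infty$, $s(t)\to\min(t,\alpha)$. Therefore
$$
\sqrt{e_\infty(\alpha)}\le\int_\alpha^1\sqrt{\frac{t-\alpha}{t(1-\alpha)}}\,dt
=1-\frac{\alpha}{\sqrt{1-\alpha}}\log\frac{1+\sqrt{1-\alpha}}{\sqrt\alpha}
\le1-\frac{\alpha\Lambda}2 .
$$
This is the upper bound in (c).
\qed\medskip

It remains to note equality in (a) for $d=1$, which is the classical bound
for trimmed means. Removing $\lfloor\alpha n\rfloor$ observations at each end
gives an $\alpha$-resistant estimator. Order statistics of an i.i.d.\ sample
are nonnegatively correlated [Bickel (1967)], so the sum of those retained
has variance at most that of $X_1+\dots+X_n$. At least $(1-2\alpha)n$ are
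retained. Hence $e_1(\alpha)\ge(1-2\alpha)^2$, and Theorem \ref{main} is
proved.

\bigskip
\centerline{REFERENCES}
\medskip

\bbe {\sc Bickel}, P.\ J.\ (1964). On some alternative estimates for shift in
the $p$-variate one sample problem. {\it Ann.\ Math.\ Statist.} {\bf 35},
1079--1090.

\bbe {\sc Bickel}, P.\ J.\ (1965). On some robust estimates of location.
{\it Ann.\ Math.\ Statist.} {\bf 36}, 847--858.

\bbe {\sc Bickel}, P.\ J.\ (1967). Some contributions to the theory of order
statistics. {\it Proc.\ Fifth Berkeley Sympos.\ Math.\ Statist.\ Probab.}
{\bf 1}, 575--591.

\bbe {\sc Bickel}, P.\ J., and {\sc Lehmann}, E.\ L.\ (1975). Descriptive
statistics for nonparametric models II. Location. {\it Ann.\ Statist.}
{\bf 3}, 1045--1069.

\bbe {\sc Boucheron}, S., {\sc Lugosi}, G., and {\sc Massart}, P.\ (2013).
{\it Concentration Inequalities}. Oxford University Press.

\bbe {\sc Brown}, G., {\sc Hopkins}, S.\ B., and {\sc Smith}, A.\ (2023).
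Fast, sample-efficient, affine-invariant private mean and covariance
estimation for subgaussian distributions. arXiv:2301.12250.

\bbe {\sc Chen}, Z., and {\sc Cherapanamjeri}, Y.\ (2023). Statistical
barriers to affine-equivariant estimation. arXiv:2310.10758.

\bbe {\sc Cohen}, M.\ B., and {\sc Peng}, R.\ (2015). $\ell_p$ row sampling
by Lewis weights. {\it Proc.\ 47th ACM Sympos.\ Theory Comput.}, 183--192.

\bbe {\sc Deb}, N., {\sc Bhattacharya}, B.\ B., and {\sc Sen}, B.\ (2021).
Pitman efficiency lower bounds for multivariate distribution-free tests
based on optimal transport. arXiv:2104.01986.

\bbe {\sc Donoho}, D.\ L.\ (1982). Breakdown properties of multivariate
location estimators. Ph.D.\ qualifying paper, Harvard University.

\bbe {\sc Donoho}, D.\ L., and {\sc Huber}, P.\ J.\ (1983). The notion of
breakdown point. In {\it A Festschrift for Erich L.\ Lehmann}, 157--184.
Wadsworth, Belmont.

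\bbe {\sc Dudley}, R.\ M., {\sc Sidenko}, S., and {\sc Wang}, Z.\ (2008).
Differentiability of M-functionals of location and scatter based on t
likelihoods. arXiv:0801.3052. Shorter version in {\it Ann.\ Statist.}
{\bf 37} (2009), 939--960.

\bbe {\sc Hallin}, M., and {\sc Paindaveine}, D.\ (2002). Optimal tests for
multivariate location based on interdirections and pseudo-Mahalanobis ranks.
{\it Ann.\ Statist.} {\bf 30}, 1103--1133.

\bbe {\sc Hodges}, J.\ L., and {\sc Lehmann}, E.\ L.\ (1951). Some
applications of the Cram\'er--Rao inequality. {\it Proc.\ Second Berkeley
Sympos.\ Math.\ Statist.\ Probab.}, 13--22.

\bbe {\sc Hodges}, J.\ L., and {\sc Lehmann}, E.\ L.\ (1956). The efficiency
of some nonparametric competitors of the $t$-test. {\it Ann.\ Math.\
Statist.} {\bf 27}, 324--335.

\bbe {\sc Hoeffding}, W.\ (1948). A class of statistics with asymptotically
normal distribution. {\it Ann.\ Math.\ Statist.} {\bf 19}, 293--325.

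\bbe {\sc Hoeffding}, W.\ (1963). Probability inequalities for sums of
bounded random variables. {\it J.\ Amer.\ Statist.\ Assoc.} {\bf 58}, 13--30.

\bbe {\sc Kent}, J.\ T., and {\sc Tyler}, D.\ E.\ (1991). Redescending
$M$-estimates of multivariate location and scatter. {\it Ann.\ Statist.}
{\bf 19}, 2102--2119.

\bbe {\sc Kent}, J.\ T., {\sc Tyler}, D.\ E., and {\sc Vardi}, Y.\ (1994). A
curious likelihood identity for the multivariate $t$-distribution.
{\it Commun.\ Statist.\ Simul.\ Comput.} {\bf 23}, 441--453.

\bbe {\sc Lopuha\"a}, H.\ P.\ (1992). Highly efficient estimators of
multivariate location with high breakdown point. {\it Ann.\ Statist.}
{\bf 20}, 398--413.

\bbe {\sc Lugosi}, G., and {\sc Mendelson}, S.\ (2021). Robust multivariate
mean estimation: the optimality of trimmed mean. {\it Ann.\ Statist.}
{\bf 49}, 393--410.

\bbe {\sc McShane}, E.\ J.\ (1934). Extension of range of functions.
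{\it Bull.\ Amer.\ Math.\ Soc.} {\bf 40}, 837--842.

\bbe {\sc Stahel}, W.\ A.\ (1981). Breakdown of covariance estimators.
Research Report 31, Fachgruppe f\"ur Statistik, ETH Z\"urich.

\end{document}
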